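# Deterministic Dynamic Correlation Clustering Needs Superlinear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering, we partition the vertices of a graph so that few edges join different clusters and few non-edges lie inside a cluster. Under edge insertions and deletions, a randomized sketch of $\tilde O(n)$ bits gives a near-optimal clustering against an oblivious adversary. Under insertions alone, $\tilde O(n)$ bits suffice deterministically.

We show that no deterministic algorithm can handle deletions in this space. For any constant or polylogarithmic approximation ratio, it needs $\tilde\Omega(n^{4/3})$ bits, regardless of running time. This holds for update sequences of polynomial length that keep the graph simple and unweighted at all times, and even if only the optimal cost is to be approximated.

For weights in $[0,1]$ that change in inverse-polynomial steps of size at most $1/n$, we determine the space up to logarithmic factors. If the total change of weight is $n^{1+\gamma}$ for a fixed $\gamma>0$, then maintaining a clustering of any constant ratio above 1 takes $\tilde\Theta(\min\{n^2,n^{1+2\gamma/3}\})$ bits. The upper bound counts only the memory kept between updates and is not time-efficient. For unweighted graphs, our bounds do not match.

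## 1 Introduction

Correlation clustering asks for the disjoint union of cliques that is closest to a given graph on $n$ vertices. The cost of a clustering is the number of vertex pairs on which it disagrees with the graph.

This paper is about the memory needed to maintain a good clustering while edges are inserted and deleted. Cao et al. [12] give a dynamic algorithm that works against an adaptive adversary, but it stores a lossless encoding of the graph. The known sketches need only $\tilde O(n)$ bits, but they depend on random choices that the adversary must not learn. The authors of [12] point out this tension between space and robustness, and they also discuss what would be gained from a deterministic algorithm. We show that determinism, the strongest form of robustness, is incompatible with near-linear space.

### 1.1 Prior work

**Polynomial time approximation.** The problem was introduced by Bansal, Blum and Chawla [6]. The Pivot algorithm gives a 3-approximation [2], and rounding the cluster LP gives $1.485+\varepsilon$ [13]. A recent preprint of Azizeddin and Kipouridis [5] obtains a ratio slightly below $4/3$.

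**Dynamic algorithms against an adaptive adversary.** Braverman et al. [11] maintain a constant approximation with polylogarithmic update time. Cao et al. [12] obtain ratio 1.485 with constant update time and constant success probability at any given update. They store a clustering together with its set $D$ of violated pairs. This takes $O(n+|D|)$ words, and $|D|$ can be quadratic in $n$.

**Small space.** A cut sparsifier and the number of edges determine the cost of every clustering up to a factor $1+\varepsilon$ [1, 8]. With exponential time, this gives a $(1+\varepsilon)$-approximation in $\tilde O(n)$ bits. The algorithm can be deterministic under insertions, and it is randomized under deletions. Assadi, Khanna and Putterman [4] match any polynomial time ratio from a randomized sketch of this size. For some numerical problems, Gribelyuk et al. [17] show that private randomness allows small space even under adaptive deletions.

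**Lower bounds.** Ahn et al. [1] prove an $\Omega(n)$ space bound for approximating the cost. They also prove an $\Omega(n^2)$ bound when some pairs may be left unlabeled, which is a different problem. We know of no bound beyond $\tilde\Omega(n)$ for constant-factor approximation of the standard problem. Near-quadratic deterministic bounds are known for exact tasks, such as finding identical neighborhoods [3].

A common route to lower bounds under deletions is to reduce to linear sketches [16, 21]. These reductions use very long streams with large intermediate multiplicities. Kallaugher and Price [18] show that the equivalence can fail when all multiplicities stay in $\{0,1\}$. Our proofs do not use such a reduction.

### 1.2 Our results and techniques

An update sequence is *valid* if it starts from the empty graph, inserts only absent edges and deletes only present ones.

**Theorem 1.** *Fix $\gamma\in(0,4/3]$ and let $1\le c\le\operatorname{polylog} n$. Every deterministic algorithm that maintains a $c$-approximate clustering of an unweighted graph, under all valid sequences of at most $n^{1+\gamma}$ updates, uses $\tilde\Omega(n^{1+\gamma/4})$ bits. The same holds for maintaining a $c$-approximation of the optimal cost.*

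Taking $\gamma=4/3$ gives the bound $\tilde\Omega(n^{4/3})$. The dependence on $c$ is polynomial, and the bound stays polynomially above $n$ even for $c=n^{1/100}$ (Section 5).

We also consider the weighted problem with probability constraints [2]. Each pair has a weight $w\in[0,1]$. Separating the pair costs $w$, and joining it costs $1-w$. An update changes one weight by $\pm1/Q$, and the *volume* of a sequence is its length divided by $Q$. Unweighted graphs are the case $Q=1$.

**Theorem 2.** *Fix $\gamma>0$ and $c>1$, and let $n\le Q\le\operatorname{poly}(n)$. The deterministic space complexity of maintaining a $c$-approximate clustering under sequences of volume at most $n^{1+\gamma}$ is*
$$\tilde\Theta\big(\min\{n^2,\ n^{1+2\gamma/3}\}\big).$$
*Only memory kept between updates is counted. The upper bound also holds for all smaller $Q$, including $Q=1$.*

**Why valid updates are difficult.** Suppose that an update merely said "flip this pair". An algorithm with $o(n^2)$ bits maps two almost complementary graphs to one state, by Kleitman's diameter theorem [19]. Flipping the edges of the first leaves an empty graph and an almost complete graph in one state, and the algorithm fails.

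With insertions and deletions this argument is unavailable. Every update reveals the current value of its pair, so two graphs can receive the same update only where they agree. The algorithm can also keep separate sparsifiers of the insertions and the deletions. Its error must therefore be built up slowly, by updating the same pairs many times.

**Steering without changing the state.** We pick a secret random clustering and feed the algorithm a batch of random updates, somewhat larger than its memory. Given the resulting state, the batch still varies in all directions outside a subspace of small dimension. Using Lewis weights, we find a direction orthogonal to this subspace that has bounded entries and points almost exactly at the secret.

We then bias the batch in this direction while leaving the distribution of the next state *exactly* unchanged. This works whenever the algorithm knows much less than $n$ bits about the secret. For weighted graphs, repeating this step proves the lower bound.

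**Many graphs in one state.** For unweighted graphs, the set of valid updates depends on the current graph, so it may reveal the secret. We therefore evolve many graphs with independent secrets, all in the same state. The algorithm cannot remember much about a typical one.

These graphs need common pairs on which to receive updates. We create such pairs by resampling the graphs jointly, keeping the distribution of each one given the state. This uses no updates: it only replaces each graph by another that leads to the same state. A convex potential shows that enough common pairs remain available.

**What remains open.** For unweighted graphs and polynomially long sequences, the truth lies between $\tilde\Omega(n^{4/3})$ and $O(n^2)$. Our results say nothing about algorithms with private randomness.

## 2 Model and Hard Instances

For a clustering $\mathcal C$, let $1_{\mathcal C}$ be the indicator vector of the pairs that it joins. For a weight vector $w$, let $\operatorname{cost}_w(\mathcal C)=\|w-1_{\mathcal C}\|_1$, and let $\operatorname{opt}(w)$ be the minimum cost. A sequence of updates is valid if it starts from $w=0$ and keeps all weights in $[0,1]$.

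An *algorithm with $s$ bits* has a set $\Sigma$ of at most $2^s$ states, an initial state, a transition function and an output function. These functions are arbitrary, and the transition function is defined for every state and update.

The algorithm is *$c$-approximate up to volume $\tau$* if, after every valid sequence of volume at most $\tau$, it outputs a clustering of cost at most $c\cdot\operatorname{opt}(w)$. In the value version, it outputs a number in $[\operatorname{opt}(w),c\cdot\operatorname{opt}(w)]$. All our lower bounds cover both versions. A pair $(w,\sigma)$ is *reachable within $\tau$* if some such sequence ends with weights $w$ and state $\sigma$.

Throughout, $K$ is an integer with $K\ge C_0\,c\ln n$, where $C_0$ is a sufficiently large absolute constant, and $\eta=1/K$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

**Patterns and blocks.** Let $d\ge K$ be an even divisor of $n$. Split the vertices into groups of size $d$. Let $E$ be the set of pairs inside groups, and let $N=|E|=n(d-1)/2$. We only update pairs in $E$.

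**Definition 3 (Pattern).** A *pattern* is the random vector $P\in\{\pm1\}^E$ with $P_{vv'}=b\,a_va_{v'}$, where $b$ and the $a_v$ are independent uniform signs. Let $G(P)$ be the graph, or its indicator vector, with edge set $\{e:P_e=1\}$.

If $b=1$, then $G(P)$ is a disjoint union of cliques. If $b=-1$, it is bipartite.

**Definition 4 (Block).** A *block* is a nonempty set $B\subseteq E$ in which all $n$ vertices have the same degree. We write $P_B$ for the restriction of $P$ to $B$.

The next lemma states what our constructions must achieve.

**Lemma 5.** *Let $P_1,P_2,P_3$ be independent patterns, $w_1,w_2,w_3\in\mathbb R^E$ random vectors, and $\sigma$ a random state. Suppose that $\mathbb E\|w_j-G(P_j)\|_1\le3\eta N$ for each $j$. Suppose also that with probability at least $0.99$, all three pairs $(w_j,\sigma)$ are reachable within $\tau$. Then the algorithm is not $c$-approximate up to volume $\tau$.*

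*Proof.* With probability $1/8$, the signs $b$ of the three patterns are $(1,1,-1)$. Given this, both $\|G(P_1)-G(P_2)\|_1$ and $\|G(P_3)\|_1$ are sums of $N$ pairwise independent unbiased bits. By Chebyshev's inequality, each is below $N/3$ with probability at most $9/N$. So with probability at least $0.12$, the signs are as stated and both sums are at least $N/3$.

Let $\delta=90\eta\le1/(10c)$. By Markov's inequality, $\sum_j\|w_j-G(P_j)\|_1\le\delta N$ with probability at least $0.9$. Fix an outcome in which all these events hold and the three pairs are reachable.

Both $w_1$ and $w_2$ have optimum at most $\delta N$. If one clustering were $c$-approximate for both, then
$$N/3\le\delta N+\|w_1-w_2\|_1\le(1+2c)\delta N\le0.3N,$$
which is false.

For the value version, consider a cluster with $x$ and $y$ vertices from the two sides of $G(P_3)$. Compared with singletons, it saves at most $xy-\binom x2-\binom y2\le(x+y)/2$. Hence
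$$\operatorname{opt}(w_3)\ge N/3-n/2-\delta N>0.1N\ge c\cdot\operatorname{opt}(w_1),$$
and no output is correct for both $w_1$ and $w_3$. ∎

**Information.** Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. We use the chain rules and two standard inequalities [10]. The first is the Donsker–Varadhan inequality,
$$\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^F.\tag{1}$$
The second is Pinsker's inequality, in the following form for a $\pm1$-valued variable $X$:
$$\mathbb E\big(\mathbb E[X\mid A,A']-\mathbb E[X\mid A]\big)^2\le2I(X;A'\mid A).\tag{2}$$

## 3 Steering

In this section, we show how to bias a batch of updates towards a pattern without affecting the next state. Fix a block $B$ with $m$ pairs. A batch is described by a vector $u\in\{\pm1\}^B$, and $f(u)$ is the state after the batch. Let $\pi$ be the uniform distribution on $\{\pm1\}^B$.

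**Lemma 6 (Steering).** *Let $s\ge n$, let $K^9s\le m\le2K^9s$, and let $0<\theta\le K^{-12}\sqrt{n/s}$. For every $f:\{\pm1\}^B\to\Sigma$ and $p\in\{\pm1\}^B$, there is a distribution $\mu_{f,p}$ on $\{\pm1\}^B$ with the following properties.*

1. *The state $f(u)$ has the same distribution under $\mu_{f,p}$ as under $\pi$.*
2. *$\mathrm{KL}(\mu_{f,p}\|\pi)\le K^{10}\theta^2m$.*
3. *Under $\mu_{f,p}$, every coordinate has mean in $[-\theta,\theta]$.*
4. *Let $P$ be a pattern and let $f$ be random with $I(P;f)\le n/K^5$. If $u$ has distribution $\mu_{f,P_B}$ given $(P,f)$, then $\mathbb E\langle u,P_B\rangle\ge(1-\eta^2)\theta m$.*

Property 1 lets us steer towards several patterns $P_1,P_2,\dots$ at once. We first draw a state $\sigma'$ from the distribution of $f(u)$ under $\pi$. Then, independently for each $j$, we draw $u_j$ from $\mu_{f,(P_j)_B}$ conditioned on $f(u_j)=\sigma'$. Every $u_j$ has the right distribution, and all of them lead to $\sigma'$. We call this *joint steering*.

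### 3.1 Patterns are far from subspaces

For a subspace $U\subseteq\mathbb R^B$, define
$$\operatorname{val}(p,U)=\max\{\langle y,p\rangle: y\in U^\perp,\ \|y\|_\infty\le1\}.$$

**Lemma 7.** *Let $P$ be a pattern, and let $U$ be a subspace determined by a random variable $Y$. Then*
$$\frac{\mathbb E\operatorname{val}(P_B,U)}m\ge1-C\Big(\frac{\mathbb E[\dim U]\ln^2m}{m}\Big)^{1/3}-\sqrt{\frac{8I(P;Y)}n}.$$

The first half of the proof uses a projection from the theory of $\ell_1$ subspace embeddings [14]. The second half follows Xu and Raginsky [26].

*Proof.* First let $U$ be fixed, of dimension $\ell\ge1$. (The case $\ell=0$ is trivial.) Let $\alpha_e\in\mathbb R^\ell$, for $e\in B$, be the rows of a matrix whose columns form a basis of $U$. By Lewis's theorem [20, 14], the nonzero rows have weights $\omega_e>0$ such that
$$\omega_e^2=\alpha_e^\top A^{-1}\alpha_e,\qquad\text{where } A=\sum_e\frac{\alpha_e\alpha_e^\top}{\omega_e},\qquad\text{and}\quad\sum_e\omega_e=\ell.$$
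Give the zero rows weight 0.

Let $\rho=(\ell\ln^2m/m)^{1/3}$, and call $e$ *light* if $\omega_e\le\ell/(\rho m)$. At most $\rho m$ pairs are not light. Let $q$ equal $P$ on light pairs and 0 elsewhere. Put
$$r_e=\frac1{\omega_e}\,\alpha_e^\top A^{-1}\sum_{e'}\alpha_{e'}q_{e'},$$
with $r_e=0$ on zero rows. Then $\sum_e\alpha_er_e=\sum_e\alpha_eq_e$, so $q-r\in U^\perp$.

The entries of $P$ are orthonormal random variables, and $\sum_{e'\text{ light}}\alpha_{e'}\alpha_{e'}^\top\preceq\frac{\ell}{\rho m}A$. Therefore
$$\mathbb E r_e^2\le\frac{\ell}{\rho m}\cdot\frac{\alpha_e^\top A^{-1}\alpha_e}{\omega_e^2}=\frac{\ell}{\rho m}.$$
Up to the sign $b$, the entry $r_e$ is a polynomial of degree 2 in the signs $a_v$. Hypercontractivity [23, Theorem 9.21] gives $(\mathbb E|r_e|^t)^{1/t}\le(t-1)(\mathbb Er_e^2)^{1/2}$ for $t\ge2$. Taking $t=\ln m$, we get
$$\mathbb E\|r\|_\infty\le C\ln m\sqrt{\ell/(\rho m)}=C\rho.$$
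The vector $y=(q-r)/(1+\|r\|_\infty)$ is feasible, and $\langle y,P_B\rangle\ge m(1-\rho-2\|r\|_\infty)$. This proves the lemma for fixed $U$.

Now let $\bar v(U)$ denote the expectation of $\operatorname{val}(P_B,U)$ for a fixed $U$. The value does not depend on $b$, and changing one sign $a_v$ changes it by at most $4m/n$. By the bounded differences inequality [10], for $t>0$,
$$\ln\mathbb E\exp\big(t(\bar v(U)-\operatorname{val}(P_B,U))\big)\le2t^2m^2/n.$$
Apply (1) to the distribution of $P$ given $Y$, and average over $Y$. This gives
$$\mathbb E\big[\bar v(U)-\operatorname{val}(P_B,U)\big]\le I(P;Y)/t+2tm^2/n.$$
Optimizing $t$ bounds the right side by $m\sqrt{8I(P;Y)/n}$. The lemma follows from the fixed case and concavity of the cube root. ∎

### 3.2 Few directions have small variance

For a distribution $\nu$ on $\{\pm1\}^B$, let $U(\nu)$ be the span of the eigenvectors of its covariance matrix with eigenvalue below $1/8$.

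**Lemma 8.** $\dim U(\nu)\le C(\mathrm{KL}(\nu\|\pi)+1)$.

*Proof.* Let $\ell=\dim U(\nu)\ge1$, let $\Pi$ be the orthogonal projection onto $U(\nu)$, and let $z$ be the mean of $\nu$. Consider the event $\mathcal E$ that $\|\Pi(u-z)\|_2^2<\ell/4$. Markov's inequality gives $\nu(\mathcal E)\ge1/2$.

The small ball inequality of Rudelson and Vershynin [24, Corollary 2.4] states that for every matrix $A$ and vector $x$,
$$\Pr_{u\sim\pi}\big[\|Au-x\|_2<\tfrac12\|A\|_F\big]\le2\exp\big(-\|A\|_F^2/(C\|A\|^2)\big).$$
So $\pi(\mathcal E)\le2e^{-\ell/C}$. Finally, $\mathrm{KL}(\nu\|\pi)\ge\nu(\mathcal E)\ln(1/\pi(\mathcal E))-\ln2$. ∎

### 3.3 Proof of the steering lemma

We reveal $u$ gradually through very noisy copies, as in Eldan's stochastic localization [15], and we bias each copy slightly. Let $L=64\theta^2m^2/s$. The assumptions give
$$L\le K^{10}\theta^2m\qquad\text{and}\qquad L\le n/K^5\le s.$$
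For a large integer $J$, define $\lambda$ and $t$ by $J\lambda^2=s/m$ and $t=\theta/(J\lambda)$. Both tend to 0 as $J$ grows, so we may assume $16mt<1$. The number $J$ has no effect on the number of updates.

**The reference experiment.** Draw $u\sim\pi$. Given $u$, draw $\xi_1,\dots,\xi_J\in\{\pm1\}^B$ with independent entries and $\mathbb E[\xi_i\mid u]=\lambda u$. Let $h_i=(f(u),\xi_1,\dots,\xi_i)$. Let $\nu_i$ be the distribution of $u$ given $h_i$, with mean $z_i$ and covariance $\Gamma_i$. Put $U_i=U(\nu_i)$. These objects depend only on $f$ and $h_i$.

Let $y_i$ attain $\operatorname{val}(p,U_i)$, and let $v_i\in U_i^\perp$ solve $\Gamma_iv_i=y_i$. Then $\|v_i\|_2\le8\sqrt m$ and $v_i^\top\Gamma_iv_i\le8m$. Define
$$g_i=\langle v_i,\ \xi_{i+1}-\lambda z_i\rangle .$$
We have $|g_i|\le16m$. Given $h_i$, the vector $\xi_{i+1}$ has mean $\lambda z_i$ and covariance $(1-\lambda^2)\mathrm{Id}+\lambda^2\Gamma_i$. So in the reference experiment,
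$$\mathbb E[g_i\mid h_i]=0,\qquad\mathbb E[g_i^2\mid h_i]\le64m,\qquad\mathbb E[g_iu\mid h_i]=\lambda y_i.\tag{3}$$

**The steered experiment.** Draw $h_0$ as in the reference experiment. For $i=0,\dots,J-1$, draw $\xi_{i+1}$ from its reference distribution given $h_i$, reweighted by $1+tg_i$. Finally draw $u\sim\nu_J$. We let $\mu_{f,p}$ be the distribution of this $u$. Since $f(u)=h_0$, property 1 holds.

Divergence is at most $\chi^2$-divergence, so by (3) each step contributes at most $64t^2m$. The steered experiment thus has divergence at most $64Jt^2m=L$ from the reference experiment. Property 2 follows by data processing.

Since $z_{i+1}$ is the reference mean of $u$ given $h_{i+1}$, equation (3) shows that its steered expectation given $h_i$ is $z_i+t\lambda y_i$. Also $\mathbb Ez_0=0$. Hence, in the steered experiment,
$$\mathbb Eu=\frac\theta J\sum_{i=0}^{J-1}\mathbb Ey_i.\tag{4}$$
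This proves property 3.

**The subspaces stay small.** Fix $f$, $p$ and $i$. Steer for $i$ steps and then draw $u\sim\nu_i$. This experiment also has divergence at most $L$ from the reference distribution of $(h_i,u)$.

Let $S=\sum_{i'\le i}\langle\xi_{i'},u\rangle$, and let $\kappa(h)=2^{-im}/|\Sigma|$ be the uniform distribution on histories. Bayes' rule and $1+x\le e^x$ give
$$\ln\frac{\nu_i(u)}{\pi(u)}\le\lambda S+\ln|\Sigma|+\ln\frac{\kappa(h_i)}{\Pr_{\rm ref}[h_i]}.$$
We bound the steered expectations of the first and last terms using (1). In the reference experiment, $S$ is a sum of $im$ independent signs of mean $\lambda$. So $\ln\mathbb E_{\rm ref}e^{\lambda S}\le\frac32\lambda^2Jm=\frac32s$. The exponential of the last term has reference expectation at most 1. Therefore
$$\mathbb E\,\mathrm{KL}(\nu_i\|\pi)\le2L+\tfrac52s,$$
and Lemma 8 gives $\mathbb E\dim U_i\le Cs$.

**The bias points at the pattern.** Now let $(P,f)$ be random as in property 4. The reference distribution of $h_i$ depends only on $f$, so $I(P;h_i\mid f)\le L$. Thus $I(P;f,h_i)\le2n/K^5$. Lemma 7 with $Y=(f,h_i)$ and $\ln m\le K$ gives
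$$\mathbb E\langle y_i,P_B\rangle\ge m\big(1-CK^{-7/3}-4K^{-5/2}\big)\ge(1-\eta^2)m.$$
Together with (4), this proves property 4. ∎

## 4 Weighted Graphs

In this section, we prove Theorem 2. The lower bound is also a warm-up for the unweighted case.

Our formal statements assume that $d$ divides $n$. For any other $n\ge d$, we apply them to $d\lfloor n/d\rfloor\ge n/2$ vertices and leave the rest isolated. This does not change the optimum, and restricting a clustering does not increase its cost.

### 4.1 The lower bound

**Theorem 9 (Formal lower bound for Theorem 2).** *Let $k\ge1$ be an integer such that $d=2K^9k+2$ divides $n$, and let $Q\ge K^{15}\sqrt k$. No algorithm with $kn$ bits is $c$-approximate up to volume $2K^{21}k^{3/2}n$.*

*Proof.* Let $s=kn$ and $\theta=K^{-12}k^{-1/2}$. Lemma 6 applies to the block $B=E$.

Take three independent patterns and three weight vectors. In all three vectors, raise the weights in $E$ to $w_0=\lfloor Q/2\rfloor/Q$ by the same updates. Then perform $R=\lfloor(1-\eta)Q/(2\theta)\rfloor$ rounds. In a round, $f(u)$ is the state reached from the current state by adding $u_e/Q$ to each $e\in E$, in a fixed order. We choose the three batches by joint steering.

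The three vectors share a state after every round. The sequence of states is independent of the patterns, so $I(P_j;f)=0$ in every round. The volume is at most $N/2+RN/Q\le N/\theta\le2K^{21}k^{3/2}n$.

Write the sum of the batches applied to $w_j$ as $A+M$, where $A$ is the sum of their conditional means given the patterns and the past, and $M$ is a martingale. By property 3, we have $|A_e|\le(1-\eta)Q/2$ at all times. By the maximal form of Azuma's inequality, $|M_e|$ ever exceeds $\eta Q/4$ with probability at most
$$2\exp\Big(-\frac{\eta^2Q^2}{128R}\Big)\le2\exp\Big(-\frac{\eta^2Q\theta}{64}\Big)\le2e^{-K/64}.$$
Also $|w_0-1/2|\le1/Q\le\eta/4$. By a union bound, all three sequences are valid with probability at least $0.99$.

Finally, property 4 and $\mathbb E|M_e|\le\sqrt R$ give
$$\mathbb E\|w_j-G(P_j)\|_1\le N\Big(\frac12-\frac{(1-\eta^2)R\theta}Q+\frac{1+\sqrt R}Q\Big)\le3\eta N.$$
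Lemma 5 completes the proof. ∎

The lower bound of Theorem 2 follows with $K=\lceil C_0c\ln n\rceil$ and $k=\lfloor\min\{n,n^{2\gamma/3}\}/K^{15}\rfloor$.

### 4.2 A matching upper bound

Storing all weights takes $\tilde O(n^2)$ bits. The other half of the upper bound combines two standard summaries.

**Theorem 10.** *Fix $\varepsilon\in(0,1)$, and let $Q\le\operatorname{poly}(n)$ and $n<\tau\le\operatorname{poly}(n)$. There is an algorithm with $\tilde O(n^{1/3}\tau^{2/3})$ bits that maintains a $(1+\varepsilon)$-approximate clustering up to volume $\tau$.*

*Proof.* Let $\delta=(n/\tau)^{1/3}$ and $s=n/\delta^2=\delta\tau$. We keep the total weight, and we keep separate $(1\pm\delta)$-cut sparsifiers of the increments and of the decrements.

Every weighted graph has a $(1\pm\delta')$-sparsifier with $O(n/\delta'^2)$ edges [7]. We merge and re-sparsify along a binary tree over the updates, with $\delta'=\delta/O(\log n)$ and weights rounded to $O(\log n)$ bits. This is deterministic and takes $\tilde O(s)$ bits.

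The cost of $\mathcal C$ is twice the weight between its clusters, plus $\|1_{\mathcal C}\|_1$, minus the total weight. So we can estimate every cost within $2\delta\tau=2s$. Let $\mathcal C_0$ minimize the estimate. Its cost is at most $\operatorname{opt}(w)+4s$. If its estimate is at least $6s/\varepsilon$, then $\operatorname{opt}(w)\ge4s/\varepsilon$ and we output $\mathcal C_0$.

Otherwise $\mathcal C_0$ costs at most $8s/\varepsilon$. Let $\mathcal N$ be the set of clusterings that differ from $\mathcal C_0$ on at most $16s/\varepsilon$ pairs. It contains an optimal clustering $\mathcal C^*$.

For this case we also keep $\Phi w$, where $\Phi$ is a fixed $0/1$ matrix with $\tilde O(s)$ rows such that
$$\|v_S\|_1\le\tfrac\varepsilon4\|v_{\bar S}\|_1\qquad\text{whenever }\Phi v=0\text{ and }|S|\le32s/\varepsilon.$$
Adjacency matrices of unbalanced expanders have this property [9]. We choose $(w',\mathcal C)$ to minimize $\|w'-1_{\mathcal C}\|_1$ subject to $\Phi w'=\Phi w$ and $\mathcal C\in\mathcal N$, and we output $\mathcal C$.

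Let $v=w-w'$, and let $S$ be the set of pairs on which $\mathcal C$ and $\mathcal C^*$ differ. Since $(w,\mathcal C^*)$ is feasible,
$$\|v_{\bar S}\|_1\le\|w-1_{\mathcal C^*}\|_1+\|w'-1_{\mathcal C}\|_1\le2\operatorname{opt}(w).$$
Since $(w',\mathcal C^*)$ is feasible, $\mathcal C$ is no worse than $\mathcal C^*$ for $w'$. Hence
$$\operatorname{cost}_w(\mathcal C)-\operatorname{cost}_w(\mathcal C^*)\le2\|v_S\|_1\le\varepsilon\operatorname{opt}(w).\qquad∎$$

## 5 Unweighted Graphs

In this section, $Q=1$. We write a graph as a vector in $\{\pm1\}^E$, with $1$ for an edge.

**Theorem 11 (Formal version of Theorem 1).** *Let $k\ge1$ be an integer such that $d=2K^{48}k^3$ divides $n$. No algorithm with $kn$ bits is $c$-approximate on all valid sequences of at most $K^{78}k^4n$ updates.*

Theorem 1 follows with $K=\lceil C_0c\ln n\rceil$ and $k=\lfloor n^{\gamma/4}/K^{20}\rfloor$. Whenever this $k$ is positive, the bound is $\Omega(n^{1+\gamma/4}/(c\log n)^{20})$.

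We use the parameters
$$s=kn,\qquad M=4K^{14}k,\qquad\theta=\frac1{K^{29}k},\qquad R=\Big\lfloor\frac{1-2\eta}{\eta\theta}\Big\rfloor.$$
The set $E$ is a disjoint union of $d-1$ perfect matchings. Group them into blocks of between $2K^9k$ and $4K^9k$ matchings each. Lemma 6 applies to every block. We also fix an order on $E$, and write $X(<e)$ for the entries of $X$ before $e$.

### 5.1 The process

Let $\mathbf P=(P_1,\dots,P_M)$ be independent patterns. We maintain a random state $\sigma$ and random graphs $X_1,\dots,X_M$. Initially all $X_j$ equal one uniformly random graph, independent of $\mathbf P$, and $\sigma$ is the state after inserting its edges in order.

We then make $R$ passes. Each pass is defined through the conditional means at its start,
$$p_j(e)=\mathbb E\big[X_j(e)\mid\mathbf P,\sigma,X_j(<e)\big],$$
which we view as functions of $\mathbf P$, $\sigma$ and the prefix.

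> **One pass**
>
> **Step 1 (resample).** Keep $\mathbf P$ and $\sigma$. Generate new graphs $Y_1,\dots,Y_M$ and a set $W\subseteq E$, one pair at a time. At pair $e$, evaluate each $p_j(e)$ on the prefix $Y_j(<e)$. Call $e$ *blocked* if $|p_j(e)|>1-\eta$ for some $j$.
>
> - If $e$ is blocked, draw the $Y_j(e)$ independently with means $p_j(e)$.
> - Otherwise, with probability $\eta$, put $e$ in $W$ and give all $Y_j(e)$ one common uniform sign. With the remaining probability, draw them independently with means $p_j(e)/(1-\eta)$.
>
> **Step 2 (rewrite).** For each block $B$ in turn, do the following.
>
> - Let $f(u)$ be the state reached from the current state by changing every $e\in W\cap B$, in order, from its common sign to $u_e$. No update is made if the two signs are equal.
> - Draw batches for $P_1,\dots,P_M$ by joint steering, and apply the $j$th batch to the $j$th graph.
>
> The resulting graphs $X'_1,\dots,X'_M$ and their common state $\sigma'$ start the next pass.

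**Lemma 12.** *In every pass, $(\mathbf P,\sigma,Y_j)$ has the same distribution as $(\mathbf P,\sigma,X_j)$. After $r$ passes, every $(X_j,\sigma)$ is reachable within $(r+1)N$ updates with probability 1.*

*Proof.* Given everything generated before $e$ in Step 1, the sign $Y_j(e)$ has mean $p_j(e)$. This mean depends only on $\mathbf P$, $\sigma$ and $Y_j(<e)$, which proves the first claim.

It follows that if $(X_j,\sigma)$ is always reachable within some number of updates, then so is $(Y_j,\sigma)$. Step 2 makes at most $N$ further updates. They are valid for every graph, because all the $Y_j$ agree on $W$ and the blocks are disjoint. ∎

**Lemma 13.** *Every function $f$ used in Step 2 satisfies $I(P_j;f)\le n/K^5$ for all $j$.*

*Proof.* The function is determined by the current state, the set $W\cap B$ and the common signs on this set. So $H(f)\le s+|B|\ln3\le4K^9s$. The patterns are independent, so $\sum_jI(P_j;f)\le I(\mathbf P;f)\le4K^9s$. The process is symmetric in the indices $j$, so each term is at most $4K^9s/M=n/K^5$. ∎

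From now on, fix $j$ and drop it from the notation. Let $Z_e$ record the outcome of Step 1 at $e$: whether $e\in W$, and the signs of all $M$ graphs. Let $u\in\{\pm1\}^E$ be the concatenation of the batches of graph $j$ in this pass.

**Lemma 14.** *Let $\bar u=\mathbb E[u\mid\mathbf P,\sigma,Z]$ and $\Lambda=K^{10}\theta^2N$. Then*
$$\|\bar u\|_\infty\le\theta,\qquad H(u\mid\mathbf P,\sigma,Z)\ge N\ln2-\Lambda,\qquad\mathbb E\langle\bar u,P\rangle\ge(1-\eta^2)\theta N.$$

*Proof.* Given $\mathbf P$, $\sigma$, $Z$ and everything drawn for earlier blocks, the batch $u_B$ has distribution $\mu_{f,P_B}$. The first claim follows from property 3 of Lemma 6. The second follows from property 2 and the chain rule, since removing conditioning cannot decrease entropy. The third follows from property 4 and Lemma 13. ∎

### 5.2 Few pairs are blocked

After $r$ passes, we expect the conditional means to have absolute value at most about $\beta_r=r\eta\theta$. Let
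$$\varphi_r(x)=\max\{|x|-\beta_r,0\}^2,\qquad\Psi_r=\sum_{e\in E}\mathbb E\,\varphi_r(p(e)),$$
where $p(e)$ is taken after $r$ passes. Thus $\Psi_r$ measures how far the graph is from a Santha–Vazirani source [25], given the patterns and the state. Charging a sequential coupling to entropy, as we do next, goes back to Marton [22].

**Lemma 15.** $\Psi_r\le2(r+1)(s+\Lambda)$.

*Proof.* Initially $X$ is uniform given $\mathbf P$. So (2) and the chain rule give $\Psi_0\le2I(X;\sigma\mid\mathbf P)\le2s$.

Now consider pass $r+1$. Let $\mathcal G_e=(\mathbf P,\sigma,Z_{<e})$, and define
$$\tilde p(e)=\mathbb E[X'(e)\mid\mathcal G_e],\qquad\hat p(e)=\mathbb E[X'(e)\mid\mathcal G_e,u_{<e},\sigma'].$$
We evaluate $p(e)$ on the prefix of $Y$, which does not change its distribution by Lemma 12.

We have $X'(e)=Y(e)+1_W(e)(u_e-Y(e))$. Common signs are uniform, so
$$\mathbb E[1_W(e)Y(e)\mid\mathcal G_e]=0.\tag{5}$$
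Hence $\tilde p(e)-p(e)=\mathbb E[1_W(e)\bar u_e\mid\mathcal G_e]$, which has absolute value at most $\eta\theta$. This gives
$$\varphi_{r+1}(\tilde p(e))\le\varphi_r(p(e)).$$

The triple $(\mathbf P,\sigma',X'(<e))$ is a function of $(\mathcal G_e,u_{<e},\sigma')$. So the new conditional mean $p'(e)$ is a conditional expectation of $\hat p(e)$. Also $\mathbb E[\hat p(e)\mid\mathcal G_e]=\tilde p(e)$. Since $\varphi_{r+1}$ is convex and has a 2-Lipschitz derivative,
$$\mathbb E\varphi_{r+1}(p'(e))\le\mathbb E\varphi_{r+1}(\hat p(e))\le\mathbb E\varphi_{r+1}(\tilde p(e))+\mathbb E(\hat p(e)-\tilde p(e))^2.$$

The sign $X'(e)$ is a function of $(Z_e,u_e)$. Summing over $e$ and using (2), we get
$$\Psi_{r+1}-\Psi_r\le2\sum_eI(Z_e,u_e;\,u_{<e}\mid\mathcal G_e)+2\sum_eI(Z_e,u_e;\,\sigma'\mid\mathcal G_e,u_{<e}).$$
By the chain rule, the second sum equals $I(Z,u;\sigma'\mid\mathbf P,\sigma)\le s$. The first sum is at most
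$$\begin{aligned}
&\sum_e\big(H(Z_e\mid\mathcal G_e)+\ln2-H(Z_e,u_e\mid\mathcal G_e,u_{<e})\big)\\
&\qquad=H(Z\mid\mathbf P,\sigma)+N\ln2-H(Z,u\mid\mathbf P,\sigma)\\
&\qquad=N\ln2-H(u\mid\mathbf P,\sigma,Z)\ \le\ \Lambda,
\end{aligned}$$
by Lemma 14. So $\Psi_{r+1}\le\Psi_r+2(s+\Lambda)$. ∎

**Corollary 16.** *In each of the $R$ passes, $\mathbb E|W|\ge\eta(1-\eta)N$.*

*Proof.* For $r<R$ we have $\beta_r\le1-2\eta$. So $|p_j(e)|>1-\eta$ implies $\varphi_r(p_j(e))>\eta^2$. Sum over all $M$ graphs and use $R\le K/\theta$. The expected number of blocked pairs is at most
$$\frac{2MR(s+\Lambda)}{\eta^2}\le8K^{17}k\Big(\frac{kn}\theta+K^{10}\theta N\Big)=8K^{46}k^3n+\frac{8N}{K^2}.$$
Since $N\ge K^{48}k^3n/2$, this is at most $24N/K^2\le\eta N$. Every unblocked pair joins $W$ with probability $\eta$. ∎

### 5.3 The graphs reach their patterns

*Proof of Theorem 11.* Step 1 does not change $\mathbb E\langle X,P\rangle$, by Lemma 12. By (5), Step 2 increases it by $\mathbb E\sum_{e\in W}\bar u_eP_e$. Every term $\theta-\bar u_eP_e$ is nonnegative, so Lemma 14 and Corollary 16 give
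$$\mathbb E\sum_{e\in W}\bar u_eP_e\ge\theta\,\mathbb E|W|-\mathbb E\sum_{e\in E}(\theta-\bar u_eP_e)\ge(1-2\eta)\eta\theta N.$$

Initially $\mathbb E\langle X,P\rangle=0$, and $R\eta\theta\ge1-3\eta$. After $R$ passes we therefore have $\mathbb E\langle X_j,P_j\rangle\ge(1-5\eta)N$ for every $j$. So $X_j$ differs from $G(P_j)$ on at most $3\eta N$ pairs in expectation.

By Lemma 12, all the graphs are reachable with the same state within $(R+1)N\le K^{78}k^4n$ updates. Lemma 5, applied to the first three graphs, shows that the algorithm is not $c$-approximate. ∎
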